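# Encoded Front-door Reducibility: Reducing Identifiable Causal Effects to the Standard Front-door Formula via a Minimal Core

Claude

*Autonomous unpublished manuscript*

## Abstract

Front-door reducibility asks when a complicated acyclic directed mixed graph can be handled by the three-variable front-door formula. Existing criteria look for a set of observed variables to act as the mediator, and many identifiable effects have no such set. We let the mediator be the output of an arbitrary randomized encoder, and determine what this achieves and what it costs. Every identifiable effect of a single cause is given exactly by the standard front-door formula, with a mediator that has as many states as the cause. The cost is described by a set of vertices, the *core*, which is computable in linear time. One encoder serves all models that share the mechanisms of the core, and none of these mechanisms can be left unknown. The encoded variable can always be given the conditional independences of a true mediator if and only if the Tian–Pearl condition holds. Encoders that do not read the cause gain nothing over subsets. If no subset is valid, there is a model in which all of them have error arbitrarily close to one, even when they are chosen with full knowledge of that model.

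## 1 Introduction

In the graph $X\to M\to Y$, $X\leftrightarrow Y$, the effect of $X$ on $Y$ is given by the front-door formula (Pearl, 1995):

$$p(y\mid do(x))=\sum_m p(m\mid x)\sum_{x'}p(y\mid x',m)\,p(x').\tag{1}$$

The ID algorithm (Shpitser and Pearl, 2006) covers many more graphs, but its output can be hard to interpret and to estimate. Mao and Little (2025) therefore propose to reduce a large graph to (1) by merging some variables into super-nodes and omitting the others. Their proposal raises the question of how far reduction to (1) can go.

Merging and omitting fail on some very small graphs. Take $X\to L\to Y$ and $X\leftrightarrow Y$, and add an observed common cause $W$ of $X$, $L$ and $Y$. Then

$$p(y\mid do(x))=\sum_{l,w,x'}p(y\mid x',l,w)\,p(l\mid x,w)\,p(w,x').\tag{2}$$

Mao and Little give this expression as one that no grouping turns into (1). It can nevertheless be turned into (1). Suppose that $X$ is binary. Put $\ell=p(l\mid 1-x,w)/p(l\mid x,w)$, and choose $\rho$ larger than every value of $\ell$. For each unit, let $M$ be a copy of $X$ that is flipped with probability

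$$\frac{\rho\,\ell-1}{\rho^2-1}.\tag{3}$$

Then (1) holds exactly for this one bit. It does so whatever the distribution of $W$, the assignment of $X$ and the mechanism of $Y$ may be. We will see that the mechanism of $L$, which (3) does use, cannot be avoided.

Recent work has settled the case in which the mediator is a subset of the variables. Jeong et al. (2022) and Wienöbst et al. (2024) find sets that satisfy Pearl's criterion. Wu and Robeva (2026) weaken that criterion, Freni et al. (2026) give a necessary and sufficient one, and van der Zander et al. (2026) find minimal and minimum valid sets. Nykänen et al. (2026) study when clustering preserves identifiability. Other work changes the formula. Fulcher et al. (2020) and Xu et al. (2024) condition on covariates, the latter with a learned representation. Bhattacharya et al. (2022) derive estimators for all graphs that satisfy the condition of Tian and Pearl (2002). On learned representations, Cao (2026) shows that an objective involving only the covariates cannot certify that a representation is sufficient. To our knowledge, the graphs for which a valid encoded mediator exists have not been characterized, nor has the information needed to build one.

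We answer both questions through a set of vertices $\boldsymbol B$ that we call the core.

- Every identifiable effect of a single cause reduces to (1), by an encoder computed from the core alone (Theorems 1 and 2).
- The core is the unique minimal set of mechanisms that must be known (Theorem 3). We also characterize the graphs in which the encoded variable can be a true mediator, and those in which it can be built without outcome data (Theorems 4 and 5).
- For arbitrary sets of causes and effects, encoders that do not read the causes succeed in exactly the graphs in which a subset succeeds. In all other graphs their worst-case error is one (Theorem 6).

Several ingredients are borrowed. Separating the value that $X$ takes from the value that its children receive is the node splitting of Richardson and Robins (2013). The channel from $X$ to $M$ is randomized response (Warner, 1965). Two distributions with a bounded likelihood ratio can be produced by post-processing this channel, a fact familiar from differential privacy (Kairouz et al., 2015). The ratio $\ell$ is the dual inverse probability weight of Bhattacharya et al. (2022). Our counterexamples build on the parity constructions of Tian and Pearl (2002) and Shpitser and Pearl (2006).

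## 2 Preliminaries

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on $\boldsymbol V$. We write $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{De}$ for parents, ancestors and descendants, where each vertex is its own ancestor and descendant. We write $\mathrm{Nb}^{\leftrightarrow}$ for neighbours along bidirected arcs. A *district* is a connected component of the bidirected part of $\mathcal G$. The causes $\boldsymbol X$ and the effects $\boldsymbol Y$ are disjoint non-empty sets of vertices. The graph $\underline{\mathcal G}$ is $\mathcal G$ without the directed arcs that leave $\boldsymbol X$.

A *model* of $\mathcal G$ consists of:

- a finite state space, with at least two states, for every vertex;
- independent finite hidden variables with positive laws, the children of each being pairwise joined by bidirected arcs;
- a strictly positive *mechanism* $p(v_i\mid \mathrm{pa}_i,\boldsymbol u_i)$ for every vertex, where $\boldsymbol u_i$ lists its hidden parents.

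The effect is *identifiable* if models with the same $p(\boldsymbol v)$ have the same $p(\boldsymbol y\mid do(\boldsymbol x))$. This holds whenever the ID algorithm succeeds.

For $\boldsymbol S\subseteq\boldsymbol V$, define

$$Q[\boldsymbol S](\boldsymbol v)=\sum_{\boldsymbol u}p(\boldsymbol u)\prod_{V_i\in\boldsymbol S}p(v_i\mid \mathrm{pa}_i,\boldsymbol u_i).$$

We use one published result (Tian and Pearl, 2002, Lemma 1). The distribution $p(\boldsymbol v)$ is the product of $Q[\boldsymbol S]$ over the districts $\boldsymbol S$. Moreover, for any topological order and any union of districts $\boldsymbol S$,

$$Q[\boldsymbol S](\boldsymbol v)=\prod_{V_i\in\boldsymbol S}p(v_i\mid v_1,\dots,v_{i-1}).\tag{4}$$

Throughout, we replace $\mathcal G$ by its subgraph on $\mathrm{An}(\boldsymbol X\cup\boldsymbol Y)$. This loses nothing. Our constructions ignore the other variables, and our counterexamples extend to them by independent fair bits, which an encoder could draw for itself.

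## 3 Encoded front-door reducibility

### 3.1 Encoders and the core

**Definition 1 (Encoder).** An *encoder* is a Markov kernel $K(m\mid\boldsymbol v)$ into a finite set such that, for every $\boldsymbol x$ and $m$, we have $K(m\mid \boldsymbol v)>0$ for some $\boldsymbol v$ extending $\boldsymbol x$. In any model, $p(\boldsymbol v,m)=p(\boldsymbol v)K(m\mid\boldsymbol v)$ then satisfies $p(\boldsymbol x,m)>0$. The right side of (1) becomes

$$F_K(\boldsymbol y\mid\boldsymbol x)=\sum_{\boldsymbol x',m}p(\boldsymbol x',m,\boldsymbol y)\,\frac{p(m\mid\boldsymbol x)}{p(m\mid\boldsymbol x')}.\tag{5}$$

The *error* of $K$ in a model is the maximum over $\boldsymbol x$ of the total variation distance between $F_K(\cdot\mid\boldsymbol x)$ and $p(\cdot\mid do(\boldsymbol x))$. The encoder is *valid* in the model if its error is zero. It *reads only* $\boldsymbol R$ if it depends on $\boldsymbol v$ only through $\boldsymbol r$.

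A super-mediator in the sense of Mao and Little is an encoder that outputs some coordinates of $\boldsymbol v$. Definition 1 also covers nonlinear and randomized representations.

**Definition 2 (Core).** Let $\boldsymbol D=\mathrm{An}_{\underline{\mathcal G}}(\boldsymbol Y)$.

- A *receiver* is a child of $\boldsymbol X$ that lies in $\boldsymbol D$. We write $\boldsymbol N$ for the union of the districts that contain a receiver.
- A vertex is *confounded* if it lies in $\mathrm{De}_{\underline{\mathcal G}}\big(\mathrm{An}(\boldsymbol X)\cup\mathrm{Nb}^{\leftrightarrow}(\mathrm{An}(\boldsymbol X))\big)$. Thus it is a cause, or it is joined to a cause by an open back-door path in $\underline{\mathcal G}$.
- The *core* $\boldsymbol B$ is the union of the districts that contain both a receiver and a confounded vertex.

We call $\boldsymbol X$ *simultaneous* if no receiver is an ancestor of $\boldsymbol X$.

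A single cause is simultaneous, and all its children are receivers. Every ancestor of $\boldsymbol X$ is confounded, so any set of causes with an empty core is also simultaneous. In the graph of (2), $\boldsymbol N=\boldsymbol B=\{L\}$.

### 3.2 The reduction

Let $\boldsymbol X$ be simultaneous, with $k$ joint states. Fix a union of districts $\boldsymbol\Lambda$ with $\boldsymbol B\subseteq\boldsymbol\Lambda\subseteq\boldsymbol N$, and put

$$\boldsymbol N'=\boldsymbol N\setminus\boldsymbol\Lambda,\qquad \boldsymbol Z=\big(\boldsymbol N'\cup\mathrm{Pa}(\boldsymbol N')\big)\setminus\boldsymbol X.$$

The mediator will consist of $\boldsymbol Z$ and one new variable. The choice $\boldsymbol\Lambda=\boldsymbol B$ uses the least knowledge of the model. The choice $\boldsymbol\Lambda=\boldsymbol N$ gives $\boldsymbol Z=\emptyset$.

For a state $b$ of $\boldsymbol X$, define $Q_b[\boldsymbol S]$ like $Q[\boldsymbol S]$, except that the mechanism of every receiver is given $b$ in place of the actual value of $\boldsymbol X$. Write

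$$f_a=Q_a[\boldsymbol N'],\qquad g_b=Q_b[\boldsymbol\Lambda],\qquad h=Q[\boldsymbol V\setminus\boldsymbol N],\qquad P^{a,b}=f_a\,g_b\,h.$$

**Lemma 1 (Split distributions).** Each $P^{a,b}$ is a probability distribution on the states of $\boldsymbol V$, and:

1. $p(\boldsymbol v)=P^{\boldsymbol x',\boldsymbol x'}(\boldsymbol v)$, where $\boldsymbol x'$ is the value of $\boldsymbol X$ in $\boldsymbol v$;
2. $P^{\boldsymbol x,\boldsymbol x}(\boldsymbol y)=p(\boldsymbol y\mid do(\boldsymbol x))$;
3. $f_a$ is a function of $\boldsymbol z$, and $P^{a,b}(\boldsymbol x',\boldsymbol z)=p(\boldsymbol x')f_a(\boldsymbol z)c_b(\boldsymbol z)$ for functions $c_b$ that do not depend on $a$ or $\boldsymbol x'$.

*Proof.* See Appendix A.1. ∎

Choose $\rho>\max_{a,b,\boldsymbol v}g_a(\boldsymbol v)/g_b(\boldsymbol v)$ and set $\varepsilon=k/(1+(k-1)\rho)\in(0,1)$. Let $m$ range over the states of $\boldsymbol X$. For any family $(\varphi_b)$ indexed by these states, define

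$$T(m\mid\boldsymbol x)=(1-\varepsilon)\mathbf 1\{m=\boldsymbol x\}+\frac{\varepsilon}{k},\qquad \tilde\varphi_m=\frac{\varphi_m-\frac{\varepsilon}{k}\sum_b\varphi_b}{1-\varepsilon}.$$

The map $\varphi\mapsto\tilde\varphi$ is linear, fixes constant families and preserves the sum of the family. Hence

$$\sum_m T(m\mid\boldsymbol x)\,\tilde\varphi_m=\varphi_{\boldsymbol x}.\tag{6}$$

Since $\sum_b g_b<(1+(k-1)\rho)g_m$, we have $\tilde g_m>0$. Together with (6), this shows that

$$K(m\mid\boldsymbol v)=T(m\mid\boldsymbol x')\,\frac{\tilde g_m(\boldsymbol v)}{g_{\boldsymbol x'}(\boldsymbol v)},\qquad \boldsymbol x'=\text{the value of }\boldsymbol X\text{ in }\boldsymbol v,\tag{7}$$

is a strictly positive Markov kernel. For $k=2$ it is the rule (3), with $\ell=g_{1-x'}/g_{x'}$.

**Theorem 1 (Encoded front-door adjustment).** Let $\boldsymbol X$ be simultaneous and draw $M$ from (7). The encoder with output $(\boldsymbol Z,M)$ is valid, and $p(m\mid\boldsymbol x)=T(m\mid\boldsymbol x)$. The same encoder remains valid under arbitrary changes to the mechanisms outside $\boldsymbol\Lambda$ and to their hidden parents.

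*Proof.* By Lemma 1(1) and (7),

$$p(\boldsymbol v,m)=T(m\mid\boldsymbol x')\,f_{\boldsymbol x'}(\boldsymbol z)\,\tilde g_m(\boldsymbol v)\,h(\boldsymbol v).\tag{8}$$

Sum out all variables other than $\boldsymbol X$, $\boldsymbol Z$ and $M$. Lemma 1(3) and linearity give

$$p(\boldsymbol z,m\mid\boldsymbol x')=T(m\mid\boldsymbol x')\,f_{\boldsymbol x'}(\boldsymbol z)\,\tilde c_m(\boldsymbol z).$$

Since $\sum_{\boldsymbol z}f_a c_b=1$ for all $a,b$, it follows that $p(m\mid\boldsymbol x')=T(m\mid\boldsymbol x')$. The ratio in (5) equals

$$\frac{T(m\mid\boldsymbol x)f_{\boldsymbol x}(\boldsymbol z)}{T(m\mid\boldsymbol x')f_{\boldsymbol x'}(\boldsymbol z)}.$$

Multiply (8) by this ratio, and sum over $m$ and over all $\boldsymbol v$ that extend $\boldsymbol y$. By (6) and Lemma 1(2), the result is

$$\sum_{\boldsymbol v}f_{\boldsymbol x}\,h\sum_mT(m\mid\boldsymbol x)\tilde g_m=\sum_{\boldsymbol v}f_{\boldsymbol x}\,g_{\boldsymbol x}\,h=p(\boldsymbol y\mid do(\boldsymbol x)).$$

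The last claim holds because the functions $g_b$ involve only the mechanisms and hidden parents of $\boldsymbol\Lambda$. ∎

Existence alone would say little, because an encoder that may use the whole model can be tuned to the answer. The encoder of Theorem 1 is fixed once the core is known, while the effect generally still varies with the other mechanisms.

The functions $g_b$ need not be identifiable, even when the effect is. This does not prevent the reduction.

**Theorem 2 (Equivalence between identifiability and encoded reducibility).** Let $\boldsymbol X$ be simultaneous and let $\boldsymbol\Lambda$ be as above. The following statements are equivalent.

1. The effect of $\boldsymbol X$ on $\boldsymbol Y$ is identifiable.
2. For every choice of state spaces, some rule assigns to each possible function $Q[\boldsymbol\Lambda]$ an encoder that is valid in every model with that $Q[\boldsymbol\Lambda]$.

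The rule can be taken to output $(\boldsymbol Z,M)$, where $M$ has $k$ states. In particular, every identifiable effect of a binary cause is given by (1) with a one-bit mediator.

*Proof.* By (4), $Q[\boldsymbol\Lambda]$ is a function of $p(\boldsymbol v)$, so 2 implies 1.

Assume 1. For each possible value $q$ of $Q[\boldsymbol\Lambda]$, fix one model $\mathcal M_q$ that produces it, and let $K_q$ be its encoder from Theorem 1. Let $\mathcal M$ be any model with $Q[\boldsymbol\Lambda]=q$. Form $\mathcal M'$ by taking the mechanisms and hidden parents of $\boldsymbol\Lambda$ from $\mathcal M_q$, and everything else from $\mathcal M$. This is a model because $\boldsymbol\Lambda$ is a union of districts.

By Theorem 1, $K_q$ is valid in $\mathcal M'$. By the district factorization, $\mathcal M$ and $\mathcal M'$ have the same $p(\boldsymbol v)$. They therefore have the same $F_{K_q}$ and, by identifiability, the same effect. So $K_q$ is valid in $\mathcal M$. For the last sentence, take $\boldsymbol\Lambda=\boldsymbol N$. ∎

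Causes that are not simultaneous, such as treatments with time-varying confounding, are covered by giving each cause its own mediator.

**Proposition 1 (Arbitrary joint interventions).** Let $\boldsymbol X=\{X_1,\dots,X_r\}$ be arbitrary, and let $\boldsymbol N^+$ be the union of the districts that contain a child of $\boldsymbol X$. There is an encoder with output $(M_1,\dots,M_r)$, where $M_j$ has the states of $X_j$, such that

$$p(\boldsymbol y\mid do(\boldsymbol x))=\sum_{\boldsymbol x',\boldsymbol m}p(\boldsymbol x',\boldsymbol m,\boldsymbol y)\prod_{j=1}^r\frac{p(m_j\mid x_j)}{p(m_j\mid x'_j)}.\tag{9}$$

It depends only on the mechanisms and hidden parents of $\boldsymbol N^+$. If the effect is identifiable, it can be chosen as a function of $Q[\boldsymbol N^+]$.

*Proof.* See Appendix A.2. ∎

### 3.3 Minimality of the core

In this subsection the cause is a single vertex $X$. We first show that no encoder, whatever its form or size, needs less knowledge than that of Theorem 1.

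**Theorem 3 (Minimality of the core).** For $\boldsymbol I\subseteq\boldsymbol V$, the following statements are equivalent.

1. $\boldsymbol I\cap\boldsymbol B=\emptyset$.
2. Every model has a valid encoder that remains valid under all changes to the mechanisms of $\boldsymbol I$.

More precisely, for each $A\in\boldsymbol B$ there are two models, differing only in the mechanism of $A$, such that every encoder has error greater than $1/13$ in one of them.

*Proof.* Theorem 1 with $\boldsymbol\Lambda=\boldsymbol B$ shows that 1 implies 2. The two models are constructed in Appendix A.4. ∎

Validity concerns the formula. One may also ask for the front-door graph itself. Let $\boldsymbol S$ consist of all parents of $X$, observed and hidden. Call an encoder *structural* in a model if

$$M\perp\!\!\!\perp\boldsymbol S\mid X\qquad\text{and}\qquad \boldsymbol Y\perp\!\!\!\perp X\mid M,\boldsymbol S.$$

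This says that $(\boldsymbol S,X,M,\boldsymbol Y)$ factorizes according to $X\to M\to\boldsymbol Y$ and $X\leftarrow\boldsymbol S\to\boldsymbol Y$, with the actual parents of $X$ as the confounder.

**Theorem 4 (Structural reducibility).** The following statements are equivalent.

1. $X\notin\boldsymbol B$, that is, no path of bidirected arcs joins $X$ to one of its children.
2. Every model has a structural encoder.
3. Every model has an encoder that is valid for all mechanisms of $X$.

When they hold, (7) with $\boldsymbol\Lambda=\boldsymbol N$ is structural. Moreover, for every permitted $\boldsymbol\Lambda$, the encoder has the closed form given by

$$g_b(\boldsymbol v)=\prod_{V_i\in\boldsymbol\Lambda}p(v_i\mid v_1,\dots,v_{i-1})\Big|_{X=b}.\tag{10}$$

*Proof.* See Appendix A.5. ∎

Statement 1 is the identification condition of Tian and Pearl (2002), called primal fixability by Bhattacharya et al. (2022). It generalizes both the back-door and the front-door criterion. By Theorem 4, it describes exactly the graphs whose models all become standard front-door models after one variable is generated from the data.

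For a binary cause, this reduction loses arbitrarily little overlap. We have $p(m\mid x)/p(m\mid x')\le\rho$, and $\rho$ may be any number above $\max g_a/g_b$. This bound cannot be improved in general. In the graph $W\to X\to Y$, $W\to Y$, a structural encoder gives $g_x=\sum_m p(m\mid x)p(y\mid m,\boldsymbol s)$, so some ratio $p(m\mid x)/p(m\mid x')$ is at least $\max g_a/g_b$.

An investigator may also wish to build the mediator before seeing any outcome data.

**Theorem 5 (Reducibility without outcome data).** Let $Y$ be a single effect and $X\in\mathrm{An}(Y)$. The following statements are equivalent.

1. The effect is identifiable and $Y\notin\boldsymbol N$.
2. Some rule maps the distribution of $\boldsymbol V\setminus\{Y\}$ to an encoder that does not read $Y$, and this encoder is valid in every model with that distribution.

*Proof.* See Appendix A.6. ∎

### 3.4 Encoders that do not read the cause

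The encoder (7) reads the cause. A more obvious way to go beyond merging is to learn a representation of the other variables alone. The next theorem shows that this does not enlarge the class of reducible graphs. Here $\boldsymbol X$ and $\boldsymbol Y$ are arbitrary sets, so enlarged super-causes are included.

**Theorem 6 (Dichotomy for encoders that do not read the cause).** Let $\boldsymbol V\setminus(\boldsymbol X\cup\boldsymbol Y)\subseteq\boldsymbol R\subseteq\boldsymbol V\setminus\boldsymbol X$, and put $\boldsymbol Z_0=(\boldsymbol N\cup\mathrm{Pa}(\boldsymbol N))\setminus\boldsymbol X$.

1. If $\boldsymbol B=\emptyset$ and $\boldsymbol Z_0\subseteq\boldsymbol R$, then the subset $\boldsymbol Z_0$ is valid in every model.
2. Otherwise, for every $\kappa>0$, there is a model in which every encoder that reads only $\boldsymbol R$ has error greater than $1-\kappa$. The same holds in all sufficiently close models.

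*Proof.* See Appendix A.7. ∎

The existence of a valid subset of covariates is already decided by Freni et al. (2026) and van der Zander et al. (2026). The new statement is part 2, in which a single model defeats all encoders, including those designed for that model.

Linear Gaussian models suffice to refute invalid subsets (Freni et al., 2026, Corollary 4.12), but they can conceal this obstruction. In the graph of (2) with $L=\beta X+\gamma W+e$, the residual $L-\gamma W$ is a structural mediator, and it does not read $X$. Theorem 6 shows that this device has no nonparametric counterpart.

**Corollary 1 (When encoding is unnecessary).** For a single cause $X$, the following statements are equivalent.

1. $\boldsymbol B=\emptyset$.
2. Some subset of $\boldsymbol V\setminus\{X\}$ is valid in every model.
3. For every choice of state spaces, one encoder is valid in every model.
4. Every model has a valid deterministic encoder.
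5. Every model has a valid encoder that does not read $X$.

*Proof.* Theorem 6 with $\boldsymbol R=\boldsymbol V\setminus\{X\}$ shows that 1 implies 2 and that 5 implies 1. Statement 2 implies 3, 4 and 5. By Theorem 3, statement 3 implies 1.

Finally, let $\boldsymbol B\ne\emptyset$, and fix the observed and hidden state spaces of the two models in Theorem 3. Up to relabelling, there are finitely many deterministic encoders. For each of them, $F_K(\boldsymbol y\mid x)-p(\boldsymbol y\mid do(x))$ is a rational function of the model parameters. By Theorem 3, it is not identically zero for some $x,\boldsymbol y$. The models with a valid deterministic encoder therefore form a null set, and 4 fails. ∎

Thus, when the core is non-empty, a general reduction must be fitted to the model, must be randomized, and must read the cause.

## 4 Mediator construction algorithm

Algorithm 1 collects the construction for a single cause.

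> **Algorithm 1: Mediator construction**
>
> **Input:** An ADMG $\mathcal G$, an identifiable pair $(X,\boldsymbol Y)$, and the distribution $p(\boldsymbol v)$ of a model.
> **Output:** A mediator for (1).
>
> 1. Restrict $\mathcal G$ to $\mathrm{An}(\{X\}\cup\boldsymbol Y)$.
> 2. Compute $\boldsymbol N$ and $\boldsymbol B$. Set $\boldsymbol\Lambda=\boldsymbol B$ and compute $\boldsymbol Z$.
> 3. If $\boldsymbol B=\emptyset$, return $\boldsymbol Z$.
> 4. If $X\notin\boldsymbol B$, compute the functions $g_b$ from (10).
> 5. If $X\in\boldsymbol B$, choose any hidden variables and positive mechanisms for $\boldsymbol B$ that respect $\mathcal G$ and reproduce $Q[\boldsymbol B]$. Compute the functions $g_b$ from them.
> 6. Return $(\boldsymbol Z,M)$, with $M$ drawn from (7).

Consider graph (d) of Table 1. The receivers $L_1$ and $L_2$ are districts by themselves. The path $X\leftrightarrow W\to L_2$ makes $L_2$ confounded, whereas $L_1$ is not confounded. Thus $\boldsymbol B=\{L_2\}$ and $\boldsymbol Z=\{L_1\}$. Line 4 gives $g_b=p(l_2\mid b,w)$. For a binary cause, the mediator is $L_1$ together with one bit drawn by (3).

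**Theorem 7 (Correctness and stability of Algorithm 1).** The output of Algorithm 1 is valid, and lines 1–3 take time linear in the size of $\mathcal G$.

Suppose that $X\notin\boldsymbol B$, and that line 4 is run on a fitted model whose $Q[\boldsymbol B]$ is within a factor $e^{\pm\delta}$ of the true one at every state. Then $F_K(\boldsymbol y\mid x)$ is within a factor $e^{\pm6\delta}$ of $p(\boldsymbol y\mid do(x))$, however wrong the other fitted mechanisms are.

*Proof.* Validity follows from Theorems 1, 4 and 6 and the proof of Theorem 2. Definition 2 requires a constant number of graph searches.

For stability, combine the fitted core with the true remaining mechanisms. The encoder is valid in this combined model. Its observational distribution is within $e^{\pm\delta}$ of the true one. By (10) and Lemma 1(2), so is its effect. Each term of (5) is a product of five marginal probabilities or their reciprocals, so the two values of $F_K$ are within $e^{\pm5\delta}$ of each other. ∎

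| | ADMG | $\boldsymbol N$ | Core $\boldsymbol B$ | Subset | Structural | No outcome data |
|---|---|---|---|---|---|---|
| (a) | $X\to L\to Y$, $X\leftrightarrow Y$ | $L$ | $\emptyset$ | yes | yes | yes |
| (b) | $W\to X\to Y$, $W\to Y$ | $Y$ | $Y$ | no | yes | no |
| (c) | the graph of (2) | $L$ | $L$ | no | yes | yes |
| (d) | $X\to L_1\to W\to L_2\to Y$, $X\to L_2$, $L_1\to Y$, $X\leftrightarrow W\leftrightarrow Y$ | $L_1,L_2$ | $L_2$ | no | yes | yes |
| (e) | $W\to R\to X\to Y$, $X\leftrightarrow W\leftrightarrow Y$ | $W,X,Y$ | $W,X,Y$ | no | no | no |
| (f) | $W\to R\to X\to L\to Y$, $X\leftrightarrow W\leftrightarrow L$ | $W,X,L$ | $W,X,L$ | no | no | yes |

*Table 1: Six identifiable effects of $X$ on $Y$. All reduce to (1) by Theorem 2. The last three columns follow from Theorems 6, 4 and 5.*

## 5 Conclusion

With encoded mediators, the standard front-door formula reaches every identifiable effect of a single cause. The core specifies exactly which mechanisms must be known for this. It is empty precisely when a subset of the variables suffices, and it omits the cause precisely when a true mediator can always be generated.

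The reduction confines the modelling needed for the mediator to the core, but does not remove it. When the cause lies in the core, our construction requires fitting a hidden-variable model there, and we give no closed form. Minimality is proved for a single cause, and the counterexamples use state spaces that may grow with the graph. Minimality for several causes and efficient inference with an estimated encoder are left open.

## Appendix A: Proofs

### A.1 Proof for Lemma 1: Split distributions

Modify the model so that receivers in $\boldsymbol N'$ are given $a$ and receivers in $\boldsymbol\Lambda$ are given $b$. The graph $\mathcal G'$ of the modified model is $\mathcal G$ without the directed arcs from $\boldsymbol X$ to the receivers. By the district factorization, its distribution is $P^{a,b}$. Claim 1 follows from the definition of $Q_b$.

In $\mathcal G'$, the set $\boldsymbol D$ contains the parents of all its members. When $a=b=\boldsymbol x$, its mechanisms are the same as under $do(\boldsymbol x)$. Since $\boldsymbol Y\subseteq\boldsymbol D$, claim 2 follows.

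No vertex of $\boldsymbol N'$ is confounded. So $\boldsymbol J=\mathrm{An}_{\underline{\mathcal G}}(\boldsymbol N')$ is disjoint from $\mathrm{An}(\boldsymbol X)$, and no bidirected arc joins these two sets. Every vertex outside $\mathrm{An}(\boldsymbol X)$ lies in $\boldsymbol D$, so every child of $\boldsymbol X$ in $\boldsymbol J$ is a receiver. It follows that $f_a$ is a function of $\boldsymbol z$, and that $\boldsymbol J$ is closed under taking parents in $\mathcal G'$.

The sets $\boldsymbol J$ and $\mathrm{An}(\boldsymbol X)$ are thus disjoint, closed under taking parents in $\mathcal G'$, and without a common hidden parent. They are therefore independent under $P^{a,b}$. As $\boldsymbol X$ is simultaneous, no mechanism in $\mathrm{An}(\boldsymbol X)$ has changed, and $\boldsymbol X$ keeps its distribution.

Finally, $\boldsymbol N'$ is a union of districts, and the receivers in $\boldsymbol J\setminus\boldsymbol N'$ belong to $\boldsymbol\Lambda$. Hence $\boldsymbol J$ has distribution $f_a\,Q_b[\boldsymbol J\setminus\boldsymbol N']$. Summing the second factor over $\boldsymbol J\setminus\boldsymbol Z$ defines $c_b(\boldsymbol z)$ and proves claim 3. ∎

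### A.2 Proof for Proposition 1: Arbitrary joint interventions

Let $g_{\boldsymbol b}$ be $Q[\boldsymbol N^+]$ with every child of each $X_j$ given $b_j$ in place of $X_j$. Let $h=Q[\boldsymbol V\setminus\boldsymbol N^+]$. Then $p(\boldsymbol v)=g_{\boldsymbol x'}(\boldsymbol v)h(\boldsymbol v)$, and the $\boldsymbol Y$-marginal of $g_{\boldsymbol x}h$ is $p(\boldsymbol y\mid do(\boldsymbol x))$.

Let $T_j$ be the channel of Section 3.2 on the states of $X_j$, with a common parameter $\varepsilon$, and put $T=\prod_jT_j$. Obtain $\tilde g_{\boldsymbol m}$ by applying the tilde map in each index. Then $\sum_{\boldsymbol m}T(\boldsymbol m\mid\boldsymbol x)\tilde g_{\boldsymbol m}=g_{\boldsymbol x}$. Also $\tilde g\to g$ as $\varepsilon\to0$, so $\tilde g>0$ for small $\varepsilon$. Formula (7) now defines an encoder with

$$p(\boldsymbol v,\boldsymbol m)=T(\boldsymbol m\mid\boldsymbol x')\,\tilde g_{\boldsymbol m}(\boldsymbol v)\,h(\boldsymbol v).$$

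Sum over all $m_i$ with $i\ne j$, using (6) in each index. This gives $p(\boldsymbol v,m_j)=T_j(m_j\mid x'_j)\tilde\varphi_{m_j}(\boldsymbol v)$, where

$$\varphi_b(\boldsymbol v)=g_{(b,\boldsymbol x'_{-j})}(\boldsymbol v)\,h(\boldsymbol v).$$

Here $\varphi_b$ is the distribution of $\boldsymbol V$ when the children of $X_j$ are given $b$ and nothing else is changed. Under it, $X_j$ keeps its observational distribution for every $b$. Hence $p(m_j\mid x_j)=T_j(m_j\mid x_j)$.

The right side of (9) is therefore the $\boldsymbol Y$-marginal of $\sum_{\boldsymbol m}T(\boldsymbol m\mid\boldsymbol x)\tilde g_{\boldsymbol m}h=g_{\boldsymbol x}h$, as required. The last claim follows from the proof of Theorem 2, with $\boldsymbol N^+$ in place of $\boldsymbol\Lambda$. ∎

### A.3 Conventions for the counterexamples

We describe mechanisms as rules for passing data. A vertex may draw private random numbers, and may compute items from these and from its parents. It *sends* an item along a directed path, possibly of length zero, if each later vertex on the path copies the item from its predecessor.

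The state of a vertex outside $\boldsymbol X$ lists the items it sends or copies, together with an unused fair bit. Its other private numbers are not displayed. Causes are binary and display no items, and a cause will occur only as the last vertex of a path.

If a vertex $E$ is confounded, a random bit $\omega$ can be *shared* between $E$ and some cause. Indeed, by Definition 2 there is a vertex or a bidirected arc from which directed paths of $\underline{\mathcal G}$ lead to both. Draw $\omega$ at that vertex, or as a separate hidden variable on that arc, and send it along the two paths. Intervening on the causes does not affect its delivery.

These mechanisms are not positive. To obtain a model, replace each of them by its mixture with the uniform distribution, with weight $\delta>0$ on the latter. All observational and interventional probabilities are polynomials in $\delta$. In each proof we bound the error by a quantity that does not involve the encoder, and only then let $\delta$ tend to zero.

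### A.4 Proof for Theorem 3: Minimality of the core

Let $\boldsymbol\Delta$ be the district of $A$. It contains a child $C$ of $X$ and a confounded vertex $E$. The vertices $A$, $C$ and $E$ need not be distinct. Sums of bits are taken modulo 2.

**The two models.** Put independent fair hidden bits on the arcs of a bidirected spanning tree of $\boldsymbol\Delta$. For $t\in\boldsymbol\Delta$, let $s_t$ be the sum of the bits on the tree arcs at $t$. The vector $(s_t)$ is uniform among the vectors with sum zero.

Share a fair bit $\omega$ between $E$ and $X$. Let $\xi$ and $\xi'$ be private fair bits of $C$ and $E$. In the model $\mathcal M_\sigma$, for $\sigma\in\{0,1\}$, each $t\in\boldsymbol\Delta$ computes the message

$$\mu_t=s_t+\mathbf 1\{t=C\}(1-X)\xi+\mathbf 1\{t=E\}(1-\omega)\xi'+\mathbf 1\{t=A\}\sigma.$$

It sends $\mu_t$ along a directed path to $\{X\}\cup\boldsymbol Y$, stopping at the first vertex of that set. By acyclicity, $\mu_C$ arrives at $\boldsymbol Y$.

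Set $X=0$ if $\omega=1$ and the messages arriving at $X$ sum to zero. Otherwise set $X=1$. Let $\Omega$ be the event that the messages arriving at $\boldsymbol Y$ sum to one. The two models differ only in the mechanism of $A$.

**The models agree on $X=0$.** Add $\sigma$ to the hidden bits along the tree path from $A$ to $C$. This preserves their joint distribution and moves the term $\sigma$ from $\mu_A$ to $\mu_C$. For every $\delta$, we may therefore compute all observational and interventional probabilities as if $A=C$.

When $X=0$, the private bit $\xi$ makes the mechanism of $C$ independent of $\sigma$. Consequently, $p_0(\boldsymbol v)=p_1(\boldsymbol v)$ whenever $X=0$ in $\boldsymbol v$. The two models have the same $\alpha=p(X=0)$ and, for any encoder, the same $p(\Omega\mid X=0,m)$.

**A bound for all encoders.** In $\mathcal M_\sigma$, formula (5) gives

$$F_K(\Omega\mid1)=p_\sigma(X=1,\Omega)+\alpha\theta_\sigma,\qquad \theta_\sigma=\sum_m p_\sigma(m\mid X=1)\,p(\Omega\mid X=0,m).$$

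The numbers $\theta_\sigma$ are the expectations of one $[0,1]$-valued function of $\boldsymbol v$ under the two distributions $p_\sigma(\boldsymbol v\mid X=1)$. Hence $|\theta_1-\theta_0|\le\tau$, where $\tau$ is the total variation distance between these distributions. Put

$$\beta_\sigma=p_\sigma(\Omega\mid do(X=1))-p_\sigma(X=1,\Omega).$$

The signed errors $e_\sigma=\beta_\sigma-\alpha\theta_\sigma$ satisfy

$$e_1-e_0\ \ge\ \beta_1-\beta_0-\alpha\tau.\tag{11}$$

**Evaluation at $\delta=0$.** Given $\omega=1$, the sum arriving at $X$ is the sum of a proper subset of the $s_t$. It is zero if that subset is empty, and uniform otherwise. So $\alpha\in\{1/4,1/2\}$, and the right side of (11) is continuous at $\delta=0$.

Run the system with and without $do(X=1)$, using the same random numbers. If the natural value of $X$ is 1, the two runs agree. If it is 0, then $\omega=1$ and the messages sent to $X$ sum to zero. These messages do not change under the intervention, and all messages together then sum to $\sigma$. Thus $\Omega$ occurs in the intervened run exactly when $\sigma=1$. This proves $\beta_\sigma=\alpha\sigma$.

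Given $\omega=0$, we have $X=1$, and $\xi'$ makes the whole message vector uniform. The distribution of $\boldsymbol V$ given $\omega=0$ is therefore the same in both models. It follows that

$$\tau\le p(\omega=1\mid X=1)=\frac{1/2-\alpha}{1-\alpha}\le\frac13.$$

At $\delta=0$, the right side of (11) is thus at least $2\alpha/3\ge1/6$. For small $\delta>0$ it exceeds $2/13$, so $\max(|e_0|,|e_1|)>1/13$ for every encoder. ∎

### A.5 Proof for Theorem 4: Structural reducibility

The vertex $X$ is confounded, so $X\notin\boldsymbol B$ is equivalent to $X\notin\boldsymbol N$. This is the stated condition on bidirected paths.

**1 implies 2.** The mechanism of $X$ does not occur in $Q[\boldsymbol\Lambda]$, and all children of $X$ are receivers. So $g_b$ is $Q[\boldsymbol\Lambda]$ evaluated at $X=b$, and (4) gives (10).

Take $\boldsymbol\Lambda=\boldsymbol N$. The hidden parents $\boldsymbol U_X$ of $X$ have no child in $\boldsymbol N$. We may therefore leave them unsummed in $h$, and (8) becomes

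$$p(\boldsymbol v,\boldsymbol u_X,m)=T(m\mid x)\,\tilde g_m(\boldsymbol v)\,h(\boldsymbol v,\boldsymbol u_X).$$

Under the distribution $g_bh$, the vertex $X$ has no children, and $(\boldsymbol S,X)$ keeps its original distribution. The marginal of $(\boldsymbol S,X,\boldsymbol Y)$ thus has the form $p(\boldsymbol s,x)\,\varphi_b(\boldsymbol y\mid\boldsymbol s)$, for a conditional distribution $\varphi_b$. By linearity,

$$p(\boldsymbol s,x,m,\boldsymbol y)=p(\boldsymbol s,x)\,T(m\mid x)\,\tilde\varphi_m(\boldsymbol y\mid\boldsymbol s),\qquad \sum_{\boldsymbol y}\tilde\varphi_m(\boldsymbol y\mid\boldsymbol s)=1.$$

Both conditional independences follow.

**2 implies 3.** Neither $p(\boldsymbol s)$ nor $p(m,\boldsymbol y\mid x,\boldsymbol s)$ depends on the mechanism of $X$. For a structural encoder and any mechanism $\pi$ of $X$, the joint distribution is therefore

$$p(\boldsymbol s)\,\pi(x\mid\boldsymbol s)\,p(m\mid x)\,p(\boldsymbol y\mid m,\boldsymbol s).$$

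The inner sum of (1) equals $\sum_{\boldsymbol s}p(\boldsymbol s)p(\boldsymbol y\mid m,\boldsymbol s)$. Hence $F_K(\boldsymbol y\mid x)=\sum_{\boldsymbol s}p(\boldsymbol s)p(\boldsymbol y\mid x,\boldsymbol s)$. This is $p(\boldsymbol y\mid do(x))$, because $\boldsymbol S$ is the full parent set of $X$.

**3 implies 1.** Apply Theorem 3 with $\boldsymbol I=\{X\}$. ∎

### A.6 Proof for Theorem 5: Reducibility without outcome data

Here $\boldsymbol V=\mathrm{An}(Y)$, so $Y$ has no children.

Assume 1, and apply Theorem 2 with $\boldsymbol\Lambda=\boldsymbol N$. The encoder reads only $\boldsymbol N\cup\mathrm{Pa}(\boldsymbol N)$, which does not contain $Y$. By (4), with $Y$ last in the order, $Q[\boldsymbol N]$ is determined by the distribution of $\boldsymbol V\setminus\{Y\}$. This proves 2.

Assume 2. The rule expresses the effect as a function of $p(\boldsymbol v)$, so the effect is identifiable. Suppose that $Y\in\boldsymbol N$. Use the construction of Appendix A.4 with $A=Y$, but omit $E$ and the term containing $\xi'$, and let $\omega$ be a private bit of $X$.

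As before, the two models agree on $X=0$. At $\delta=0$ they again have $\beta_\sigma=\alpha\sigma$ with $\alpha\ge1/4$. Since only the mechanism of $Y$ differs, they have the same distribution of $\boldsymbol V\setminus\{Y\}$, and the rule gives them the same encoder. That encoder does not read $Y$, so $p_0(m\mid X=1)=p_1(m\mid X=1)$ and $\theta_0=\theta_1$. Therefore $e_1-e_0=\beta_1-\beta_0>0$ for small $\delta>0$. The encoder is invalid in one of the two models, which contradicts 2. ∎

### A.7 Proof for Theorem 6: Dichotomy for encoders that do not read the cause

**Part 1.** Since $\boldsymbol B=\emptyset$, the set $\boldsymbol X$ is simultaneous. Apply Lemma 1 with $\boldsymbol\Lambda=\emptyset$, so that $\boldsymbol Z=\boldsymbol Z_0$ and $g_b=1$. Then $c_b$ does not depend on $b$, and

$$\frac{p(\boldsymbol z\mid\boldsymbol x)}{p(\boldsymbol z\mid\boldsymbol x')}=\frac{f_{\boldsymbol x}(\boldsymbol z)}{f_{\boldsymbol x'}(\boldsymbol z)}.$$

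As $p(\boldsymbol v)=f_{\boldsymbol x'}h$, formula (5) is the $\boldsymbol Y$-marginal of $f_{\boldsymbol x}h$. By Lemma 1(2), this is the effect.

**Part 2: a bound for all encoders.** Take binary causes, and let $\mathbf 0$ and $\mathbf 1$ denote their two constant states. Let $\Omega$ be an event determined by $\boldsymbol Y$. For $\lambda>0$, put

$$\gamma=\sum_{\boldsymbol r}\max\{0,\ p(\boldsymbol r\mid\mathbf 1)-\lambda\,p(\boldsymbol r\mid\mathbf 0)\}.$$

If $K$ reads only $\boldsymbol R$, then every $[0,1]$-valued function $\phi$ satisfies

$$\sum_mp(m\mid\mathbf 1)\phi(m)\le\lambda\sum_mp(m\mid\mathbf 0)\phi(m)+\gamma.$$

Apply this to $\phi(m)=p(\Omega\mid\mathbf 0,m)$. The terms of (5) with $\boldsymbol x'\ne\mathbf 0$ contribute at most $1-p(\mathbf 0)$. Therefore

$$F_K(\Omega\mid\mathbf 1)\le1-p(\mathbf 0)+\lambda\,p(\Omega\mid\mathbf 0)+\gamma.\tag{12}$$

Fix $0<\eta<\min(1/2,\kappa/3)$, put $\lambda=2/\eta$, and choose an integer $q\ge2/\eta^2$. We construct mechanisms which, at $\delta=0$, satisfy

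$$p(\mathbf 1)>0,\quad p(\mathbf 0)\ge1-\eta,\quad p(\Omega\mid\mathbf 0)=\frac1q,\quad\gamma=0,\quad p(\Omega\mid do(\mathbf 1))\ge1-\eta.\tag{13}$$

The right side of (12) is then at most $2\eta$. It does not involve $K$, and it is continuous in the model parameters because $p(\mathbf 0)$ and $p(\mathbf 1)$ are positive. Since $1-3\eta>1-\kappa$, part 2 follows for all small $\delta>0$ and all sufficiently close models.

**The common construction.** In each case below we choose a path

$$C=t_0\leftrightarrow t_1\leftrightarrow\dots\leftrightarrow t_l=E,\qquad l\ge0,$$

that lies in $\boldsymbol D$, where $C$ is a child of some cause $X_j$. Put an independent uniform hidden variable $U_i\in\mathbb Z_q$ on the arc $t_{i-1}\leftrightarrow t_i$, and set $U_0=U_{l+1}=0$. The vertex $t_i$ computes the message $U_i-U_{i+1}$. These messages are uniform among the vectors with sum zero. Adding an independent uniform element to any one of them makes the vector uniform on $\mathbb Z_q^{l+1}$.

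If $X_j=0$, then $C$ adds a private uniform element to its message. After this and the additions specified below, each message is sent along a directed path of $\underline{\mathcal G}$ to $\boldsymbol Y$, stopping at the first vertex of $\boldsymbol Y$.

Each cause has a private coin that equals 1 with probability $\eta/|\boldsymbol X|$. Unless stated otherwise, each cause equals its coin, and $\Omega$ is the event that the delivered messages sum to zero. In every case a cause is 0 when its coin is 0, which gives $p(\mathbf 0)\ge1-\eta$. The private element of $C$ gives $p(\Omega\mid\mathbf 0)=1/q$.

**Case 1: $\boldsymbol B\ne\emptyset$.** Take a shortest bidirected path from a receiver $C$ to a confounded vertex $E$. The vertices before $E$ are not confounded, so they lie outside $\mathrm{An}(\boldsymbol X)$ and hence in $\boldsymbol D$. If $l=0$, then $E=C\in\boldsymbol D$. If $l\ge1$, then $E\notin\mathrm{An}(\boldsymbol X)$, since otherwise $t_{l-1}$ would be confounded. So the whole path lies in $\boldsymbol D$.

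Share a bit $\omega$ with $p(\omega=0)=\eta$ between $E$ and a cause $X_i$, possibly $X_j$. Let $X_i$ be its coin multiplied by $1-\omega$. If $\omega=0$, let $E$ add a private uniform element to its message. Then $p(\mathbf 1)>0$. Under $do(\mathbf 1)$, the event $\Omega$ occurs whenever $\omega=1$, which has probability $1-\eta$.

Given $\omega=0$, the messages are uniform whatever the coins show. So $\boldsymbol R$ is independent of $\boldsymbol X$ given $\omega=0$. The event $\boldsymbol X=\mathbf 1$ implies $\omega=0$, while

$$p(\omega=0\mid\mathbf 0)\ge\eta(1-\eta)\ge\eta/2.$$

Hence $p(\boldsymbol r\mid\mathbf 1)\le\lambda\,p(\boldsymbol r\mid\mathbf 0)$ for all $\boldsymbol r$, and (13) holds.

**Case 2: $\boldsymbol B=\emptyset$ and $\boldsymbol Z_0\not\subseteq\boldsymbol R$.** No vertex of $\boldsymbol N$ is confounded, so $\boldsymbol N\subseteq\boldsymbol D$. Some effect $Y_0\notin\boldsymbol R$ lies in $\boldsymbol N$ or is a parent of a vertex in $\boldsymbol N$.

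If $Y_0\in\boldsymbol N$, take a bidirected path from a receiver to $E=Y_0$. The message of $E$ is displayed only at $Y_0$. The other messages are jointly uniform for either value of $X_j$.

Otherwise, take a bidirected path from a receiver to a child $E\in\boldsymbol N$ of $Y_0$. Let $Y_0$ display an additional uniform element $\zeta\in\mathbb Z_q$. Let $E$ add $\zeta$ to its message without displaying $\zeta$ itself, and let $\Omega$ be the event that the delivered messages sum to $\zeta$. The messages are jointly uniform for either value of $X_j$, and $\zeta$ is displayed only at $Y_0$.

In both situations $p(\mathbf 1)>0$ and $\boldsymbol R$ is independent of $\boldsymbol X$, so $\gamma=0$. Also $p(\Omega\mid do(\mathbf 1))=1$. Thus (13) holds. ∎
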